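# REWEIGHTING BY DIMENSION IN DENSITY ESTIMATION WITH A SOBOLEV-PENALIZED LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

The maximum penalized-likelihood density estimator with penalty $\alpha\int|\nabla^kf|^2$ on a cube in $R^D$, $2k>D$, and its piecewise constant discrete version are studied for samples of size $N$ which need not have a density. The sampling distribution has compact support in the open cube, $\alpha$ is bounded away from zero and is $o(N)$, and the mesh width $h$ tends to zero. For a mixture of a density, atoms and densities on $C^1$ submanifolds, the continuous estimator is shown to converge weakly to the distribution obtained by multiplying each component of codimension $c$ by $(2k-c)/(2k+c)$ and renormalizing. The discrete estimator applies this factor if $Nh^{2k+c}/\alpha\to0$ and omits it if $Nh^{2k+c}/\alpha\to\infty$. It is weakly consistent for every distribution if and only if $Nh^{2k+D}/\alpha\to\infty$. For fixed $\alpha$ and any distribution with local dimensions, the same formula gives the only possible limit of the continuous estimator. A weakly consistent correction is also given.

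*Key words and phrases.* Penalized likelihood, singular distribution, inconsistency, local dimension.

**1. Introduction.** Let $X_1,\dots,X_N$ be a random sample from a distribution $P$ on $R^D$. We ask what a penalized-likelihood density estimator converges to when $P$ is not assumed to have a density. The question arises whenever a positive fraction of the data share one value, or lie on a curve or surface.

For histograms and kernel estimators the answer is simple. They move the mass of each observation through a distance which tends to zero, so they converge weakly to $P$. Their finer behavior at singular distributions has been studied by Rinaldo and Wasserman [15] and by Saha and Ramdas [16].

Penalized likelihood was introduced into density estimation by Good and Gaskins [6]. For $D=1$, de Montricher, Tapia and Thompson [3] studied the *maximum penalized-likelihood estimator* (MPLE) defined by

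$$\text{maximize }\sum_1^N\log f(X_i)-\alpha\int|\nabla^kf|^2\quad\text{subject to } f\in H_0^k(\Omega),\ f\ge0,\ \int f=1. \tag{1.1}$$

Scott, Tapia and Thompson [17] replaced derivatives by differences on a mesh, obtaining the *discrete* MPLE (DMPLE). For $k=1$, fixed $\alpha$ and a continuous density, they proved pointwise consistency when the number of cells is of order $N^q$ with $0<q<1/4$. They noted that the bound becomes $q<1/(2k+2)$ for general $k$, and suggested that it is not really needed. The later theory of Klonias [9], Silverman [18], Cox and O'Sullivan [2] and Eggermont and LaRiccia [4], which concerns related penalties, also starts from a density.

We show that without a density the MPLE can converge to the wrong distribution, and we identify that distribution. For $0\le c\le D<2k$ let

$$w(c)=\frac{2k-c}{2k+c},\qquad \theta(c)=\frac{c}{2k+c},\qquad\text{so that } w+2\theta=1. \tag{1.2}$$

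For the mixtures of Section 3, the MPLE multiplies the part of $P$ of codimension $c$ by $w(c)$ and renormalizes. Thus if $D=k=1$ and $P$ is half an atom and half a density, the atom receives mass $1/4$ in the limit. A coarse mesh prevents this loss. In the setting of [17], the exact condition for weak consistency at every $P$ is $q<1/(2k+1)$ (Section 4). Section 5 extends the formula to fractional dimensions.

We know of no earlier determination of this limit. The closest statistical result is that of Loaiza-Ganem et al. [11]. They showed that, for data on a manifold, the unpenalized likelihood diverges along sequences of densities approaching any prescribed smooth distribution on the manifold. That result does not say what a penalized maximizer selects. Our logarithmic averaging in Section 5 parallels the relation between Fisher information and dimension in Guionnet and Shlyakhtenko [7]; see also Wu and Verdú [19]. The use of renewal theory for self-similar sets follows Lalley [10].

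Two known results are recorded here for later use. The first is the Sobolev embedding theorem [1] after a change of scale. The second is a case of the key renewal theorem ([5], Chapter XI).

**THEOREM 1.1.** *Let $2k>D$ and $g\in H^k(R^D)$, and put*

$$\Psi_r(x)=r^{-D}\int_{B(x,r)}|g|+r^{k-D/2}\Big(\int_{B(x,r)}|\nabla^kg|^2\Big)^{1/2}.$$

*Then $|g(x)|\le C\Psi_r(x)$. For $\rho\le r$, the oscillation of $g$ on the ball $B(x,\rho)$ is at most $C(\rho/r)^{1/4}\Psi_r(x)$. Here $C$ depends only on $k$ and $D$.*

**THEOREM 1.2.** *Let $p_1,\dots,p_n>0$ sum to one, and let $a_1,\dots,a_n>0$ not all be integer multiples of one number. If $y$ is continuous on $R$ and $y(t)-\sum p_iy(t-a_i)=O(e^{-\gamma t})$ as $t\to\infty$ for some $\gamma>0$, then $y(t)$ has a finite limit as $t\to\infty$.*

**2. The estimators and their penalty measures.** Throughout, $\Omega=(a,b)^D$, $k$ is an integer with $2k>D$, and $P$ is supported in a compact set $F\subset\Omega$.

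For $h=(b-a)/m$, divide $R^D$ into half-open cubical cells of side $h$, of which $m^D$ make up $[a,b)^D$. Let $H_h$ consist of the functions which are constant on cells and vanish off $[a,b)^D$. Let $\nabla_h^j$ be the array of all $D^j$ forward difference quotients of order $j$. Write $x_h$ for the center of the cell containing $x$, and $\varphi_h(x)=\varphi(x_h)$. For $h=0$, let $H_0=H_0^k(\Omega)$ with functions extended by zero, $\nabla_0^j=\nabla^j$ and $x_0=x$. In both cases $\mathcal C_h$ is the cone of nonnegative members of $H_h$, and

$$\langle u,v\rangle=\int_{R^D}\nabla_h^ku\cdot\nabla_h^kv,\qquad E_h(v)=\langle v,v\rangle .$$

The estimator $f_N$ is the solution of the problem

$$\text{maximize }\sum_1^N\log f(X_i)-\alpha_NE_h(f)\quad\text{subject to } f\in\mathcal C_h,\ \int f=1, \tag{2.1}$$

with $h=h_N$. It is the MPLE if $h=0$. If $h>0$ and $D=1$, it is the simple function DMPLE of [17]. We always assume that the nonrandom sequences $\alpha_N$ and $h_N$ satisfy

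$$\alpha_N\ge\alpha_0>0,\qquad \tau_N:=\alpha_N/N\to0,\qquad h_N\to0. \tag{2.2}$$

Let $P_N$ be the empirical distribution, and put $\ell_N=1-2\tau_NE_h(f_N)$.

A *test function* is a smooth function which is bounded together with each of its derivatives. A *cutoff* is a test function with values in $[0,1]$. We identify densities with measures and write $\|\cdot\|$ for the total variation norm. We take $h$ small and $0<\varepsilon\le1$. Constants $C$ do not depend on $h$, $\varepsilon$ or $N$.

We first collect some estimates. For $v\in H_h$ put $\hat v(\xi)=\int e^{-i\xi\cdot x_h}v(x)\,dx$ on $\Xi=[-\pi/h,\pi/h]^D$, where $\Xi=R^D$ if $h=0$. Then $|\hat v|\le\int|v|$, and $\int|\nabla_h^jv|^2$ is comparable to $\int_\Xi|\xi|^{2j}|\hat v|^2$. Splitting the inversion integral at $|\xi|=R$, as in Nash [14], and optimizing over $R$ gives

$$\sup|v|\le C\Big(\int|v|\Big)^{w(D)}E_h(v)^{\theta(D)}. \tag{2.3}$$

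Let $\sigma=k-\frac14$ and $\gamma=1/(8k+4D)$, and suppose that $\int|v|+\varepsilon E_h(v)$ is bounded. Splitting at $R=\varepsilon^{-1/(2k+D)}$ gives

$$\|v\|_*^2:=\int_\Xi(1+|\xi|)^{2\sigma}|\hat v|^2\le C\varepsilon^{2\gamma-1}. \tag{2.4}$$

This controls all derivatives or differences of order less than $k$. By Leibniz's rule, for a test function $\varphi$,

$$\varepsilon\int|\nabla_h^k(\varphi_hv)-\varphi_h\nabla_h^kv|^2\le C\varepsilon^{2\gamma}. \tag{2.5}$$

In particular, for a cutoff,

$$\varepsilon E_h(\varphi_hv)\le\varepsilon\int\varphi_h|\nabla_h^kv|^2+C\varepsilon^\gamma. \tag{2.6}$$

For $h=0$ these estimates hold for all compactly supported $v\in H^k(R^D)$, with constants independent of the support.

Next let $\bar g$ be the function of cell averages of $g$. Let $\Lambda$ be the $k$-fold convolution of the uniform density on $[-h/2,h/2]^D$. Both $g\mapsto\bar g$ and $v\mapsto\Lambda*v$ preserve positivity and the integral; for $h=0$ we take them to be the identity. A difference quotient is an average of the corresponding derivative, so Jensen's inequality gives

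$$E_h(\bar g)\le E_0(g),\qquad E_0(\Lambda*v)\le E_h(v). \tag{2.7}$$

As in Silverman [18], we trade the integral constraint for a linear term. For a probability measure $Q$ on $F$, let $u=u(Q,\varepsilon)$ maximize

$$J(v)=\int\log v\,dQ-\varepsilon E_h(v)-\int v,\qquad v\in\mathcal C_h. \tag{2.8}$$

By (2.3), $J$ is coercive. It is also weakly upper semicontinuous, strictly concave where finite, and not identically $-\infty$. Hence $u$ exists and is unique, and the same argument applies to (2.1). Define the mass and the *penalty measure* of $u$ by

$$M=M(Q,\varepsilon)=\int u,\qquad \mu=\mu(Q,\varepsilon)=\varepsilon|\nabla_h^ku|^2\,dx .$$

For a cutoff $\varphi$, let $J_\varphi$ denote (2.8) with the factor $\varphi_h$ inserted in each of the three integrals.

**LEMMA 2.1.** *We have $M+2\|\mu\|=1$. Moreover, uniformly in $Q$,*

$$\int\frac gu\,dQ\le\int g+\big(2\varepsilon E_h(g)\big)^{1/2}\qquad(g\in\mathcal C_h), \tag{2.9}$$

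$$\int\frac{dQ}u\le C,\qquad M\ge C^{-1}\varepsilon^{D/(2k-D)}, \tag{2.10}$$

*and, for each test function $\varphi$,*

$$\Big|\int\varphi_hu+2\int\varphi_h\,d\mu-\int\varphi_h\,dQ\Big|\le C\varepsilon^\gamma. \tag{2.11}$$

*If $\varphi$ is a cutoff, $v\in\mathcal C_h$ and $\int v+\varepsilon E_h(v)$ is bounded, then*

$$J_\varphi(v)\le J_\varphi(u)+C\varepsilon^\gamma. \tag{2.12}$$

PROOF. Differentiating $J(u+tg)$ at $t=0+$, by monotone convergence, gives

$$\int\frac gu\,dQ\le\int g+2\varepsilon\langle u,g\rangle,\qquad g\in\mathcal C_h. \tag{2.13}$$

For $g=\varphi_hu$ both signs of $t$ are admissible, so equality holds. Taking $\varphi=1$ gives $M+2\|\mu\|=1$. Then (2.9) follows from the Cauchy–Schwarz inequality, and (2.11) follows from (2.5).

In (2.9), take for $g$ the cell average of a fixed cutoff which has compact support in $\Omega$ and equals one near $F$. This gives the first part of (2.10). Hence $\sup u\ge C^{-1}$, and (2.3) gives the second part.

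Finally, by concavity,

$$J_\varphi(v)-J_\varphi(u)\le\int\varphi_h\frac{v-u}u\,dQ-2\varepsilon\int\varphi_h\nabla_h^ku\cdot\nabla_h^k(v-u)-\int\varphi_h(v-u).$$

Apply (2.13) to $\varphi_hv$, its equality case to $\varphi_hu$, and (2.5) to $v-u$. This gives (2.12). ∎

By (2.11), the mass which $u$ fails to reproduce near a point is twice the penalty paid there. We next show that this penalty is stable, uniformly in $\varepsilon$.

**LEMMA 2.2.** *Let $u',M',\mu'$ correspond to $(Q',\varepsilon')$, with the same mesh.*

(a) *If $\varepsilon'=\varepsilon$, then $\|\mu-\mu'\|\le\|Q-Q'\|^{1/2}$.*

(b) *If $Q'=Q$, then $\|\mu-\mu'\|\le C|\log(\varepsilon'/\varepsilon)|$.*

(c) *If $Q'=Q$, then $\|\mu-\mu'\|\le C|\log(\tau'/\tau)|$, where $\tau=\varepsilon M^2$ and $\tau'=\varepsilon'M'^2$.*

PROOF. Put $A=\varepsilon^{1/2}\nabla_h^ku$ and define $A'$ likewise. Both have $L^2$ norm at most $2^{-1/2}$, so $\|\mu-\mu'\|^2\le2\int|A-A'|^2$. Apply (2.13) for $u$ with $g=u'$, subtract the equality for $g=u$, and add the corresponding relation for $u'$. We obtain

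$$2\langle\varepsilon'u'-\varepsilon u,\,u'-u\rangle\le\int\Big(1-\frac{u'}u\Big)dQ+\int\Big(1-\frac u{u'}\Big)dQ'. \tag{2.14}$$

The sum of the two integrands is nonpositive, and each is at most one. Separating the common part $Q\wedge Q'$ therefore bounds the right side by $\|Q-Q'\|$. This proves (a).

If $Q=Q'$ and $\rho=(\varepsilon'/\varepsilon)^{1/2}$, then (2.14) gives

$$\int|A-A'|^2\le(\rho+\rho^{-1}-2)\int A\cdot A'\le\tfrac12(\rho+\rho^{-1}-2).$$

Since also $\|\mu-\mu'\|\le1$, (b) follows.

For (c), put $f=u/M$ and $f'=u'/M'$. Taking $g=Mf'$ in (2.13) gives $\int(f'/f-1)\,dQ\le2\tau\langle f,f'-f\rangle$. Thus (2.14) holds with $(\tau,f)$ and $(\tau',f')$ in place of $(\varepsilon,u)$ and $(\varepsilon',u')$. Since $A=\tau^{1/2}\nabla_h^kf$, the proof of (b) applies. ∎

**LEMMA 2.3.** *With $h=h_N$, almost surely* (a.s.)

$$\sup_{\alpha_0/N\le\varepsilon\le1}\|\mu(P_N,\varepsilon)-\mu(P,\varepsilon)\|\to0 .$$

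PROOF. Fix $\eta>0$ and $\varepsilon$. Let $u=u(P,\varepsilon)$, $u'=u(P_N,\varepsilon)$ and $G=\{u\ge\eta\}$. By (2.10), $P(G^c)\le C\eta$. Using $1-u/u'\le u'/u-1$ on $G$, we obtain from (2.14)

$$2\varepsilon E_h(u'-u)\le P(G^c)+P_N(G^c)+\int_G\frac{u'-u}u\,d(P_N-P).$$

By Fourier inversion, the last term is at most $C\|u'-u\|_*$ times the $L^2(\Xi)$ norm of $N^{-1}\sum(Y_i-EY_i)$, where

$$Y_i(\xi)=(1+|\xi|)^{-\sigma}e^{i\xi\cdot(X_i)_h}1_G(X_i)/u(X_i).$$

The $Y_i$ are independent, and have norm at most $C/\eta$ because $2\sigma>D$. By the bounded differences inequality [13], the norm of their centered mean is at most $C\eta^{-1}N^{(\gamma-1)/2}$, except with probability $\exp(-N^\gamma)$. Likewise $P_N(G^c)\le P(G^c)+\eta$, except with probability $\exp(-2N\eta^2)$. By (2.4), $\|u'-u\|_*\le CN^{1/2-\gamma}$. Outside the exceptional events, therefore,

$$\varepsilon E_h(u'-u)\le C\eta+C\eta^{-1}N^{-\gamma/2}.$$

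Apply this on a grid of spacing $1/N$ in $\log\varepsilon$, and use Lemma 2.2(b) between grid points. The Borel–Cantelli lemma completes the proof, since $\eta$ is arbitrary. ∎

We can now recover the estimator. The function $\varepsilon M(P_N,\varepsilon)^2$ is continuous by Lemma 2.2(b), is at most $\varepsilon$, and is bounded below by (2.10). For large $N$ it therefore equals $\tau_N$ at some $\varepsilon_N\in[\tau_N,1]$, and any such choice has $\varepsilon_N\to0$. The function $u(P_N,\varepsilon_N)$ maximizes $J$ among functions of its own mass, so its normalization solves (2.1). Hence

$$u(P_N,\varepsilon_N)=\ell_Nf_N,\qquad \mu(P_N,\varepsilon_N)=\tau_N|\nabla_h^kf_N|^2\,dx. \tag{2.15}$$

Since $P_N\to P$ weakly a.s., (2.11) and Lemma 2.3 give

$$\ell_Nf_N-\big(P-2\mu(P,\varepsilon_N)\big)\to0\quad\text{weakly, a.s.} \tag{2.16}$$

**3. Limits for mixtures of several dimensions.** We call a finite measure a *rectifiable mixture* if it is a sum $\sum_{c=0}^DP_c$ of the following kind. Each $P_c$ is carried by countably many $C^1$ submanifolds of codimension $c$, and is absolutely continuous with respect to $(D-c)$-dimensional Hausdorff measure. Thus $P_0$ has a density and $P_D$ is atomic. The densities need not be smooth or bounded, and the manifolds may intersect.

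**THEOREM 3.1.** *Let $P$ be a rectifiable mixture. For each $c\ge1$ with $P_c\ne0$, suppose that $Nh_N^{2k+c}/\alpha_N$ tends either to $0$ or to $\infty$. Put $w_c=w(c)$ in the first case and $w_c=1$ in the second, and put $w_0=1$. Let $Z=\sum w_c\|P_c\|$. Then a.s. $\ell_N\to Z$ and*

$$f_N\to Z^{-1}\sum_cw_cP_c\quad\text{weakly.}$$

*For the* MPLE*, $w_c=(2k-c)/(2k+c)$ for every $c$.*

We first compute the penalty measure near one nearly flat piece of $P$. Choose orthonormal coordinates $(y,z)\in R^{D-c}\times R^c$, a compact set $K\subset R^{D-c}$ of positive measure $|K|$, and a map $\Gamma:R^{D-c}\to R^c$ with Lipschitz constant at most $\delta$. A *$\delta$-patch of codimension $c$* is the image under $y\mapsto(y,\Gamma(y))$ of $\kappa$ times Lebesgue measure on $K$, where $\kappa>0$. For $c=D$ it is a point mass, and $|K|=1$.

**LEMMA 3.1.** *Let $Q=\nu+Q'$, where $\nu$ is a $\delta$-patch of codimension $c$ and mass $\beta=\kappa|K|$, and $\delta$ is small. Let $\varphi$ be a cutoff equal to one near the support of $\nu$ and to zero near that of $Q'$. Let $\varepsilon,h\to0$, and if $c\ge1$ suppose that $h^{2k+c}/\varepsilon$ tends to $0$ or to $\infty$. Put $\theta_c=\theta(c)$ in the first case and $\theta_c=0$ in the second, with $\theta_0=0$. Then*

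$$\limsup\Big|\beta^{-1}\int\varphi_h\,d\mu(Q,\varepsilon)-\theta_c\Big|\le\omega(\delta),$$

*where $\omega$ depends only on $k$ and $D$, and $\omega(\delta)\to0$ as $\delta\to0$.*

PROOF. Put $p_1=\beta^{-1}\int\varphi_hu$ and $p_2=\beta^{-1}\int\varphi_h\,d\mu$; both are bounded. By (2.12),

$$\int\log u\,d\nu-\beta(p_1+p_2)\ge\int\log v\,d\nu-\varepsilon E_h(v)-\int v-o(1) \tag{3.1}$$

whenever $v\in\mathcal C_h$ and $\int v+\varepsilon E_h(v)$ is bounded. Let $\zeta$ be a cutoff on $R^{D-c}$ which equals one near $K$. We choose its support compact, of measure at most $(1+\delta)|K|$, and so close to $K$ that the graph of $\Gamma$ over it lies in $\Omega$. Note that $\nu$ gives a ball of radius $\rho$ mass at most $C\rho^{D-c}$. There are three cases.

*Case 1: $c=0$.* Since $\log u\le\log\kappa+u/\kappa-1$, the left side of (3.1) is at most $\beta(\log\kappa-1-p_2)$. For $v=\kappa\bar\zeta$, the right side is at least $\beta(\log\kappa-1-\delta)-o(1)$. Hence $p_2\le\delta+o(1)$.

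*Case 2: $c\ge1$ and $h^{2k+c}/\varepsilon\to\infty$.* Let $v$ be the histogram of $\nu$. Then $\int v=\beta$ and $v\le Ch^{-c}$, so $\varepsilon E_h(v)\le C\varepsilon h^{-2k-c}\to0$. Also

$$\int\log(u/v)\,d\nu\le\int(u/v-1)\,d\nu\le\beta p_1-\beta .$$

Thus (3.1) gives $p_2\to0$.

*Case 3: $c\ge1$ and $h^{2k+c}/\varepsilon\to0$.* Write $w=w(c)$, $\theta=\theta(c)$ and $r=(\kappa\varepsilon)^{1/(2k+c)}$, so that $h/r\to0$. Let $S$ be the best constant in the Gagliardo–Nirenberg inequality

$$U(0)\le S\Big(\int U\Big)^w\Big(\int|\nabla^kU|^2\Big)^\theta \tag{3.2}$$

for nonnegative, compactly supported $U\in H^k(R^c)$. It is finite by (2.3) in dimension $c$. We estimate the two sides of (3.1) in terms of $S$.

The ratio of the two sides of (3.2) is invariant under multiplication and dilation of $U$. After mollifying, we can therefore choose a smooth $U$ with $\int U=w$, $\int|\nabla^kU|^2=\theta$, and $U(0)$ as close as we wish to $Sw^w\theta^\theta$. Let $\Gamma_r$ be a mollification of $\Gamma$ at scale $r$. Then $|\Gamma_r-\Gamma|\le\delta r$ and $|\nabla^j\Gamma_r|\le C\delta r^{1-j}$ for $1\le j\le k$. Put

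$$v(y,z)=\kappa r^{-c}\zeta(y)\,U\big((z-\Gamma_r(y))/r\big).$$

Every $k$th derivative of $v$ which involves $y$ is at most $\kappa r^{-c-k}(C_U\delta+o(1))$ in absolute value, where $C_U$ depends only on $U$, $k$ and $D$. Since $\varepsilon\kappa r^{-2k-c}=1$, it follows that

$$\int v\le\beta(1+\delta)w,\qquad \varepsilon E_0(v)\le\beta(\theta+C_U\delta+o(1)).$$

On the support of $\nu$ we have $\bar v\ge\kappa r^{-c}(U(0)-C_U\delta-o(1))$, because $h/r\to0$. Use $\bar v$ in (3.1), together with (2.7). Choosing $U$ first and $\delta$ afterwards, we find

$$\beta^{-1}\int\log u\,d\nu-p_1-p_2\ge\log(S\kappa r^{-c})+\log(w^w\theta^\theta)-w-\theta-\omega_1(\delta)-o(1), \tag{3.3}$$

where $\omega_1$ depends only on $k$, $D$ and $c$, and $\omega_1(\delta)\to0$ as $\delta\to0$.

For the opposite estimate put $v_1=\varphi_hu$ and $g=\Lambda*v_1$. By (2.6) and (2.7), $\int g=\beta p_1$ and $\varepsilon E_0(g)\le\beta p_2+o(1)$. Apply (3.2) to $g(y,\Gamma(y)+\cdot)$ for almost every $y\in K$. Hölder's inequality, with $w+\theta\le1$, then gives

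$$\beta^{-1}\int g\,d\nu\le S\Big(\frac{\int g}{|K|}\Big)^w\Big(\frac{E_0(g)}{|K|}\Big)^\theta\le S\kappa r^{-c}\big(p_1^wp_2^\theta+o(1)\big). \tag{3.4}$$

We claim that $g$ may be replaced by $u$ on the far left of (3.4). This is immediate if $h=0$. If $h>0$, define $T$ on simple functions by $(Tv)(x)=(\Lambda*v)(x_h)$. It is a finite lattice convolution whose weights sum to one and do not depend on $h$. Hence $I-T$ is a finite combination of shifted first differences. The identity

$$v_1-Tv_1=\sum_{i=1}^{k-1}(I-T)^iTv_1+(I-T)^kv_1$$

now shows that

$$|v_1(x)-g(x)|\le C\operatorname*{osc}_{B(x,Ch)}g+Ch^{k-D/2}\Big(\int_{B(x,Ch)}|\nabla_h^kv_1|^2\Big)^{1/2}. \tag{3.5}$$

By Fubini's theorem, the Cauchy–Schwarz inequality and the bound on the $\nu$-mass of balls, the function $\Psi_r$ of Theorem 1.1 satisfies

$$\int\Psi_r\,d\nu\le Cr^{-c}\int g+Cr^{k-c/2}E_0(g)^{1/2}\le Cr^{-c}. \tag{3.6}$$

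Thus the first term of (3.5) has $\nu$-integral at most $C(h/r)^{1/4}r^{-c}$. In the same way, the second has $\nu$-integral at most $Ch^{k-c/2}\varepsilon^{-1/2}\le C(h/r)^{k-c/2}r^{-c}$. Both are $o(r^{-c})$, and $v_1=u$ on the support of $\nu$. The claim follows.

By Jensen's inequality, (3.3) and (3.4), every limit point of $(p_1,p_2)$ satisfies

$$(w\log p_1-p_1)+(\theta\log p_2-p_2)\ge(w\log w-w)+(\theta\log\theta-\theta)-\omega_1(\delta).$$

The left side is strictly concave and has its maximum at $(w,\theta)$. This proves the lemma. ∎

PROOF OF THEOREM 3.1. Let $\varepsilon,h\to0$, with each relevant ratio $h^{2k+c}/\varepsilon$ having the same limit as $Nh_N^{2k+c}/\alpha_N$. We first show that

$$\mu(P,\varepsilon)\to\sum_c\theta_cP_c\quad\text{weakly.} \tag{3.7}$$

Fix $\delta>0$. The $P_c$ are mutually singular. Each is carried by countably many graphs with Lipschitz constant at most $\delta$, and its restriction to such a graph projects to an absolutely continuous measure on $R^{D-c}$. Approximate the projected densities by simple functions, and use inner regularity. After normalizing, we obtain a probability measure $Q=\sum_j\nu_j$ on $F$ with these properties:

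- The $\nu_j$ are finitely many $\delta$-patches with disjoint supports of diameter less than $\delta$.
- The sum $Q_c$ of the patches of codimension $c$ vanishes if $P_c=0$, and $\sum_c\|P_c-Q_c\|\le\delta$.

Choose cutoffs $\varphi_j$ with disjoint supports of diameter less than $2\delta$, each equal to one near the support of $\nu_j$. By (2.11) applied to $1-\sum\varphi_j$, the measure $\mu(Q,\varepsilon)$ has mass $o(1)$ away from these supports. Apply Lemma 3.1 to each patch, and Lemma 2.2(a) to $P$ and $Q$. For every test function $\psi$ we obtain

$$\limsup\Big|\int\psi\,d\mu(P,\varepsilon)-\sum_c\theta_c\int\psi\,dP_c\Big|\le C_\psi\big(\delta^{1/2}+\omega(\delta)\big).$$

Letting $\delta\to0$ proves (3.7).

Now let $L=2/w(D)^2$. By (3.7) and Lemma 2.3, $M(P_N,L\tau_N)\to Z\ge w(D)$ a.s. Hence $L\tau_NM(P_N,L\tau_N)^2>\tau_N$ for large $N$, and we may choose $\varepsilon_N\in[\tau_N,L\tau_N]$. Then (3.7) applies along $\varepsilon_N$. Since $1-2\theta_c=w_c$, (2.16) gives $\ell_Nf_N\to\sum w_cP_c$. Taking total masses gives $\ell_N\to Z$, and the theorem is proved. ∎

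REMARK. Lemma 2.3 is uniform in $\varepsilon$. Consequently the theorem also holds when $\alpha_N$ is chosen from the data, provided that (2.2) and the conditions on the mesh hold a.s.

**4. Mesh size and consistency.** If $P$ has a density, Theorem 3.1 gives weak consistency with no restriction on the rate at which $h_N\to0$. This agrees with the expectation expressed in [17]. For arbitrary $P$ a restriction is needed, and we can give it exactly.

**THEOREM 4.1.** *Assume (2.2). Then $f_N\to P$ weakly a.s. for every distribution $P$ with compact support in $\Omega$ if and only if*

$$Nh_N^{2k+D}/\alpha_N\to\infty. \tag{4.1}$$

PROOF. If $h>0$, then $\int u^2\le h^{-D}$, so $\|\mu\|\le C\varepsilon h^{-2k-D}$ for every $Q$. Under (4.1) this bound tends to zero uniformly for $\varepsilon\le2\tau_N$. We may therefore choose $\varepsilon_N\in[\tau_N,2\tau_N]$, and (2.16) gives consistency.

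If (4.1) fails, pass to a subsequence on which $h^{2k+D}\le C\tau_N\le C\varepsilon_N$. Let $P$ put mass $\frac12$ at a point $x$, and spread mass $\frac12$ uniformly over a closed cube in $\Omega$ which does not contain $x$. Write $\varepsilon=\varepsilon_N$, $u=u(P,\varepsilon)$ and $r=\varepsilon^{1/(2k+D)}$, so that $h\le Cr$.

In (2.9), take the cell average of a smooth bump of width $Cr$ which equals one on the cell of $x$. This gives

$$\frac1{2u(x)}\le Cr^D+C(\varepsilon r^{D-2k})^{1/2}\le Cr^D .$$

Let $\varphi$ be a cutoff equal to one near $x$ and to zero near the cube. By (2.3) and (2.6), applied to $\varphi_hu$,

$$u(x)\le Cr^{-D}\Big(\int\varphi_h\,d\mu+o(1)\Big)^{\theta(D)}.$$

Hence $\int\varphi_h\,d\mu$ stays bounded away from zero. On the other hand, the uniform part of $P$ is a $\delta$-patch for every $\delta$. Lemma 3.1, with the cutoff $1-\varphi$, gives $\int(1-\varphi_h)\,d\mu\to0$. By (2.16), a.s. $\limsup\int\varphi f_N<\frac12$ along the subsequence, whereas $\int\varphi\,dP=\frac12$. ∎

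The lost mass is recorded in the penalty, so it can be restored on any mesh.

**THEOREM 4.2.** *Assume (2.2). For large $N$,*

$$\tilde f_N=\ell_Nf_N+2\tau_N|\nabla_h^kf_N|^2$$

*is a probability density on $R^D$. For every $P$ with compact support in $\Omega$, $\tilde f_N\to P$ weakly a.s.*

PROOF. By (2.15), $\tilde f_N$ is the density of $u(P_N,\varepsilon_N)+2\mu(P_N,\varepsilon_N)$. This measure has mass one by Lemma 2.1, and it converges weakly to $P$ by (2.11). ∎

**5. Distributions of fractional dimension.** In this section $h=0$. Let $c_*(x)$ and $c^*(x)$ be the lower and upper limits, as $r\to0$, of

$$D-\frac{\log P(B(x,r))}{\log r}.$$

For every $P$ we have $0\le c_*\le c^*\le D$ $P$-almost everywhere, by the differentiation theorem for measures ([12], Chapter 2). When the two limits agree, their common value $c(x)$ is the *local codimension*.

**THEOREM 5.1.** *Let $P$ be any distribution with compact support in $\Omega$, and let $\alpha$ be fixed. Almost surely, if the* MPLE *converges weakly to a measure $P^\infty$, then for some $Z>0$*

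$$w(c^*)\,P\le Z\,P^\infty\le w(c_*)\,P .$$

*In particular, if the local codimension exists $P$-almost everywhere, the only possible limit is $w(c)P/\int w(c)\,dP$. In that case the* MPLE *is a.s. inconsistent unless $c$ is $P$-almost everywhere constant.*

The proof requires two lemmas. Write $u_t$ and $\mu_t$ for $u(P,e^{-t})$ and $\mu(P,e^{-t})$. Fix a cutoff $\varphi$, and let $W(t)=J_\varphi(u_t)$, evaluated at $\varepsilon=e^{-t}$. By (2.3) and (2.10), $|W(t)|\le C(1+t)$.

**LEMMA 5.1.** *For $t\ge1$ and $|s|\le1$,*

$$W(t)-W(t-s)\le(e^s-1)\int\varphi\,d\mu_t+Ce^{-\gamma t}. \tag{5.1}$$

*Moreover, $T^{-1}\int_0^T\big(\int\varphi\,d\mu_t\big)dt-W(T)/T\to0$ as $T\to\infty$.*

PROOF. To obtain (5.1), use $v=u_t$ in (2.12) with $\varepsilon=e^{s-t}$. In particular $W$ has bounded oscillation on intervals of unit length. Integrating (5.1) therefore gives

$$sW(T)\le(e^s-1)\int_0^T\Big(\int\varphi\,d\mu_t\Big)dt+C .$$

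Divide by $T$, let $T\to\infty$, and then let $s\to0$ from each side. ∎

**LEMMA 5.2.** *As $t\to\infty$, all limit points of $W(t)/t$ lie between $\int\varphi\,\theta(c_*)\,dP$ and $\int\varphi\,\theta(c^*)\,dP$.*

PROOF. We have $W(t)=\int\varphi\log u_t\,dP+O(1)$. Fix $c\in[0,D]$, and put $r=e^{-t/(2k+c)}$, so that $r^{-c}=e^{\theta(c)t}$.

Suppose that $A$ is a Borel set and that $P(B(x,\rho))\le\rho^{D-c}$ for all $x\in A$ and $\rho\le\rho_0$. For large $t$, the restriction of $P$ to $A$ gives every ball of radius $r$ mass at most $Cr^{D-c}$. Theorem 1.1 and the calculation (3.6) yield $\int_Au_t\,dP\le Cr^{-c}$. By Jensen's inequality,

$$\int_A\varphi\log u_t\,dP\le\theta(c)\,t\int_A\varphi\,dP+O(1).$$

With $c=D$ this holds for every $A$. Given $\eta>0$, all but $\eta$ of the mass of $P$ can be partitioned into finitely many such sets, with $c\le c^*+\eta$ on each. Using $c=D$ on the remainder and letting $\eta\to0$ proves the upper bound.

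Suppose instead that $A\subset F$ and $P(B(x,\rho))\ge\rho^{D-c}$ for all $x\in A$ and $\rho\le\rho_0$. A maximal $3r$-separated subset of $A$ has at most $r^{c-D}$ points. Summing bumps of width $Cr$ at these points gives a function $g\in\mathcal C_0$ with $g\ge1$ on $A$. The bumps have bounded overlap, so $\int g\le Cr^c$ and $e^{-t}E_0(g)\le Cr^{2c}$. By (2.9), $\int_Au_t^{-1}\,dP\le Cr^c$. Jensen's inequality now gives

$$\int_A\varphi\log u_t\,dP\ge\theta(c)\,t\int_A\varphi\,dP-O(1).$$

With $c=0$ this holds for every $A$, by (2.10). Partitioning as before, with $c\ge c_*-\eta$ on each set, proves the lower bound. ∎

PROOF OF THEOREM 5.1. By the two lemmas and (2.11), every weak limit point of $T^{-1}\int_0^Tu_t\,dt$ lies between $w(c^*)P$ and $w(c_*)P$.

Fix a sample sequence for which Lemma 2.3 holds, $P_N\to P$ and $f_N\to P^\infty$. We claim that

$$u(P,\varepsilon)-M(P,\varepsilon)P^\infty\to0\quad\text{weakly as }\varepsilon\to0. \tag{5.2}$$

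It suffices to consider sequences along which $M=M(P,\varepsilon)$ converges. If its limit is zero, (5.2) is clear. Otherwise let $N=\lceil\alpha/(\varepsilon M^2)\rceil$, so that $\varepsilon\ge\alpha/N$. By Lemma 2.3,

$$\|\mu(P_N,\varepsilon)-\mu(P,\varepsilon)\|\to0,\qquad\text{and hence}\qquad \varepsilon M(P_N,\varepsilon)^2/\tau_N\to1 .$$

Lemma 2.2(c) then gives $\|\mu(P_N,\varepsilon_N)-\mu(P,\varepsilon)\|\to0$. By (2.11) and (2.15), $u(P,\varepsilon)-\ell_Nf_N\to0$ weakly and $\ell_N-M\to0$. This proves (5.2).

Now average (5.2) over $t=\log(1/\varepsilon)$, and let $Z$ be a limit point of the averages of $M$. Then $ZP^\infty$ is a limit point of $T^{-1}\int_0^Tu_t\,dt$, which gives the stated bounds. The last two assertions follow because $w$ is positive and strictly decreasing. ∎

Theorem 5.1 does not assert that a limit exists. We next give a class of fractional examples in which it does.

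Let $S_1,\dots,S_n$ be contracting similitudes with ratios $r_i$, where $n\ge2$. Suppose that their attractor $K_0$ lies in $\Omega$ and that the sets $S_i(K_0)$ are disjoint. Define $d$ by $\sum r_i^d=1$, and let $\nu_0$ be normalized $d$-dimensional Hausdorff measure on $K_0$. Then $\nu_0=\sum r_i^dS_i\nu_0$, where $S_i\nu_0$ is the image measure; see Hutchinson [8].

**THEOREM 5.2.** *Suppose that $d$ is not an integer and that the $\log r_i$ are not all integer multiples of one number. Let $P$ be the sum of a rectifiable mixture $\sum P_c$ and a measure $P''\ll\nu_0$. Under (2.2), the* MPLE *converges weakly a.s. to the normalization of*

$$\sum_cw(c)P_c+w(D-d)P'' .$$

PROOF. Enlarge $F$ to contain $K_0$. For a finite measure $\nu$ of compact support, let $V(\nu,t)$ be the supremum of

$$\int\log v\,d\nu-e^{-t}E_0(v)-\int v$$

over all nonnegative, compactly supported $v\in H^k(R^D)$. It is finite by (2.3), and it is convex in $e^{-t}$, hence continuous. By optimizing over multiples of $v$, we may restrict attention to those $v$ with $\int v+2e^{-t}E_0(v)=\|\nu\|$.

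Let $\nu_1$ and $\nu_2$ have disjoint supports. Multiplying competitors by cutoffs with disjoint supports and using (2.6) gives, in both directions,

$$V(\nu_1+\nu_2,t)=V(\nu_1,t)+V(\nu_2,t)+O(e^{-\gamma t}).$$

If $S$ is a similitude of ratio $\rho$ and $\beta>0$, the substitution $v\mapsto\beta\rho^{-D}v\circ S^{-1}$ gives

$$V(\beta S\nu_0,t)=\beta V\big(\nu_0,\,t-\log(\beta\rho^{-2k-D})\big)+\beta\log(\beta\rho^{-D}). \tag{5.3}$$

Put $\theta=\theta(D-d)$, $a_i=(2k+D-d)\log(1/r_i)$ and $y(t)=V(\nu_0,t)-\theta t$. The last two displays show that

$$y(t)=\sum r_i^d\,y(t-a_i)+O(e^{-\gamma t}).$$

By Theorem 1.2, $y(t)$ converges.

Now let $Q=\nu+Q'$ with $\nu=\beta S\nu_0$, and let $\varphi$ be as in Lemma 3.1, with compact support in $\Omega$. Form $W$ and $\mu_t$ with $Q$ in place of $P$. Using $\varphi u_t$ as a competitor for $V$, and $\varphi v$ as a competitor in (2.12), we obtain $W(t)=V(\nu,t)+o(1)$. By (5.3), $W(t)-W(t-s)\to\beta\theta s$. Letting $s\to0$ from each side in (5.1) gives $\int\varphi\,d\mu_t\to\beta\theta$. Thus the conclusion of Lemma 3.1 holds for $\nu$, with no error term.

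Since $d$ is not an integer, each $P_c$ is carried by a $\nu_0$-null set. We may therefore choose the patches in the proof of Theorem 3.1 so that their supports form a compact $\nu_0$-null set. The density of $P''$ can be approximated in $L^1(\nu_0)$ by a nonnegative step function on small disjoint copies $S_{i_1}\cdots S_{i_j}(K_0)$ which avoid this set. Each step is a measure of the form $\beta S\nu_0$. The proof of Theorem 3.1 now applies with these additional pieces. ∎

**6. Examples and remarks.** The simplest weight can be checked by hand. Let $D=k=1$, $h=0$, and let $Q$ be a unit mass at $0\in\Omega$. For small $\varepsilon$, the function

$$u(x)=\frac{(R-|x|)_+^2}{4\varepsilon},\qquad R=(2\varepsilon)^{1/3},$$

satisfies (2.13), with equality for $g=u$, and so maximizes (2.8). It has $M=\frac13$ and $\|\mu\|=\frac13$, as (1.2) requires.

Table 6.1 gives the limits from Theorem 3.1 when $D=1$, $\alpha$ is fixed, the number of cells is of order $N^q$, and $P$ is half an atom and half a density.

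TABLE 6.1. *Weak limit of the* MPLE*, and of the* DMPLE *when $q$ exceeds the critical value.*

| Order $k$ | Critical $q$ | Weight of the atom | Limiting mass of the atom | Factor applied to the density |
|---|---|---|---|---|
| 1 | 1/3 | 1/3 | 1/4 | 3/2 |
| 2 | 1/5 | 3/5 | 3/8 | 5/4 |
| 3 | 1/7 | 5/7 | 5/12 | 7/6 |

The last column applies throughout the interval, however far from the atom.

In the plane with $k=2$, the MPLE weights regions, curves and points by $1$, $3/5$ and $1/3$. With fixed $\alpha$ and $h$ of order $N^{-q}$, the DMPLE discounts nothing if $0<q<1/6$. It discounts only points if $1/6<q<1/5$, and both points and curves if $q>1/5$.

We have not identified the limit at a critical mesh, where $Nh^{2k+c}/\alpha$ has a finite positive limit. We have also not treated the piecewise linear DMPLE, or the case $2k\le D$, in which the DMPLE still exists but the MPLE does not.
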